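# Machine Speed Scaling in Quadratic Time by Trimming Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Shioura, Shakhlevich and Strusevich that single-machine speed scaling with job-dependent convex power functions is solvable in $O(n^2)$ time. As they do, we assume that the relaxation with one constraint on the total processing time can be solved in $O(n)$ time. The proof is self-contained and uses neither submodular optimization nor a union-find structure. Its new ingredient is that the time windows of the jobs can be trimmed whenever the problem is split, and that the trimmed intervals pay for a plain search in a list. Under the same assumption, our splitting argument and a standard max-flow algorithm give their $O(n^4)$ bound for parallel machines. We also shorten the reduction behind their $O(n^3)$ bound for a common power function, which still relies on a parametric flow algorithm.

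**Key words:** speed scaling, energy minimization, single machine scheduling, parallel machine scheduling, convex optimization

**AMS subject classifications.** 90B35, 90C25, 90C27

## 1 Introduction

A processor saves energy by running slowly, but deadlines limit how slowly it can run. The standard model of this trade-off is due to Yao, Demers and Shenker [18], whose single-machine algorithm takes $O(n^3)$ time. Li, Yao and Yao [12] obtained $O(n^2\log n)$ by recursively separating fast jobs from slow ones. Li, Yao and Yuan [13] reached $O(n^2)$ with the union-find structure of Gabow and Tarjan [5]. Parallel machines were treated by flow methods in [1, 2]. In these papers all jobs have the same power function. Shioura, Shakhlevich and Strusevich [17] allow each job its own.

Formally, in the *speed scaling problem* (SSP), the jobs of a set $N=\{1,\dots,n\}$ are processed on $m\ge1$ identical machines. Job $j$ has a volume $w(j)>0$, a release date $r(j)$, a deadline $d(j)>r(j)$ and a convex non-decreasing power function $f_j$. Preemption and migration are allowed. At any time a machine runs at most one job, and a job runs on at most one machine. At speed $s(j)$, job $j$ needs $p(j)=w(j)/s(j)$ time units within $[r(j),d(j)]$. The goal is a feasible schedule that minimizes the energy

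$$\sum_{j\in N}c_j(p(j)),\qquad c_j(p)=p\,f_j\big(w(j)/p\big).$$

Each $c_j$ is convex on $(0,\infty)$. We define $c_j(0)$ as the limit, which may be $+\infty$. For a vector $p$ and a set $X$ of jobs, write $p(X)=\sum_{j\in X}p(j)$.

An exact algorithm needs some access to the functions $c_j$. We use the following form of the assumption in [17, Remark 2]; our Remark 1 shows that the form used there is covered as well.

**Assumption A.** For any $H\subseteq N$ and $L\ge0$, the problem

$$\text{minimize }\sum_{j\in H}c_j(b(j))\quad\text{subject to}\quad b(H)\le L,\ \ b\ge0 \tag{1}$$

can be solved in $O(n)$ time.

For example, if $f_j(s)=\kappa_j s^{\sigma}$ with $\kappa_j>0$ and $\sigma>1$, the solution divides $L$ in proportion to the numbers $\kappa_j^{1/\sigma}w(j)$.

The main result of [17] is that, under this assumption, the single-machine SSP is solvable in $O(n^2)$ time. Its proof describes the feasible processing times as a polymatroid and invokes the decomposition algorithm of Fujishige [4] and Groenevelt [7]. It then extends the union-find algorithm of Hochbaum and Shamir [9] so that each decomposition step takes linear time. To our knowledge, all earlier quadratic bounds, even for a common power function, depend on linear-time union-find.

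We keep the recursive scheme but need none of these tools. The recursion is justified by one exchange argument. We then give up the aim of making each step linear. After a split, one group of jobs can only become longer, so their release dates may be raised. The other group can only become shorter, so their deadlines may be lowered. We search each window from both ends at once, so the search is paid for by whichever end is later cut off. A window can lose fewer than $2n$ intervals in total, and the quadratic bound follows.

Several ingredients are borrowed. The scheme is that of [4, 7], and Lemma 2 is a direct version of the standard argument for it; see also [3, Section 9.1]. Splitting by a greedy deadline schedule appears in [9, 12, 13, 17] in various forms. Running two computations side by side and keeping the faster is a device used for parametric flows in [6]. What we believe to be new is the trimming of windows and its use in place of union-find (Lemmas 5 and 6).

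Sections 2 and 3 set up the recursion. Section 4 derives the two parallel-machine bounds of [17] from published flow algorithms. Section 5 proves the main theorem; it does not depend on Section 4 or on any cited result.

## 2 Reduction of Speed Scaling to Allocating Time

The release dates and deadlines cut the time horizon into $\gamma<2n$ intervals. To allow recursion, we let the number of machines vary between intervals.

An *instance* consists of a set $H$ of jobs and a list of intervals. Interval $h$ has a length $\Delta_h>0$ and $m_h\ge0$ machines. Job $j$ has a *window* $\Gamma(j)$ of consecutive intervals. An *allocation* $x$ gives job $j$ an amount $x(j,h)$ of interval $h$, where $x(j,h)=0$ for $h\notin\Gamma(j)$ and

$$0\le x(j,h)\le\Delta_h,\qquad \sum_{j\in H}x(j,h)\le m_h\Delta_h .$$

Interval $h$ is *full* if the last inequality is an equality. The processing times are $p_x(j)=\sum_h x(j,h)$, and the cost is $\sum_{j\in H} c_j(p_x(j))$. A vector of the form $p_x$ is called *feasible*.

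The SSP is the problem of finding a cheapest allocation when $H=N$, $m_h=m$, and $\Gamma(j)$ consists of the intervals within $[r(j),d(j)]$; this formulation goes back to Horn [10]. Indeed, every schedule defines an allocation. Conversely, place the amounts $x(j,h)$ one after another in interval $h$, wrapping around to the next machine when the interval ends [14]. No job overlaps itself, since $x(j,h)\le\Delta_h$. This conversion takes $O(n^2)$ time.

The initial instance has an allocation of finite cost, and so will every instance that we derive from it. Optimal allocations exist and form a compact set.

For $X\subseteq H$, define

$$m_h(X)=\min\big\{m_h,\ |\{j\in X: h\in\Gamma(j)\}|\big\},\qquad \varphi(X)=\sum_h m_h(X)\Delta_h .$$

The jobs of $X$ receive at most $m_h(X)\Delta_h$ of interval $h$, so $p_x(X)\le\varphi(X)$. We call $X$ *tight* for $x$ if equality holds.

Given $x$, write $j\to i$ if $x(j,h)<\Delta_h$ and $x(i,h)>0$ for some $h\in\Gamma(j)$. Then $j$ can take some time from $i$. Call $j$ *extendable* if $x(j,h)<\Delta_h$ for some $h\in\Gamma(j)$ that is not full. Shifting a small amount $\varepsilon>0$ along a path from $k$ to $i$ gives two operations, each of which leaves all other processing times unchanged:

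- if $i\neq k$, we can raise $p_x(k)$ and lower $p_x(i)$ by $\varepsilon$;
- if $i$ is extendable (possibly $i=k$), we can raise $p_x(k)$ alone by $\varepsilon$.

For a vector $b\ge0$, let $Z(x,b)$ consist of the jobs $k$ with $p_x(k)<b(k)$ and all jobs reachable from them.

**Lemma 1.** *If $Z=Z(x,b)$ contains no extendable job, then $Z$ is tight for $x$.*

**Proof:** Fix an interval $h$. Either every job of $Z$ with $h$ in its window receives $\Delta_h$, or one of them receives less. In the latter case $h$ is full, and every job that uses $h$ belongs to $Z$. In both cases $Z$ receives $m_h(Z)\Delta_h$ of the interval. ∎

## 3 A Decomposition Algorithm

For a vector $b\ge 0$, a *$b$-cut* is a pair $(x,X)$ such that $x$ is an allocation, $X$ is tight for $x$, and

$$p_x\le b,\qquad p_x(j)=b(j)\ \text{ for } j\in H\setminus X .$$

Such a set $X$ is called instrumental in [17]. For every $Y\subseteq H$ we have

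$$b(Y)-\varphi(Y)\ \le\ b(Y)-p_x(Y)\ \le\ b(H)-p_x(H)\ =\ b(X)-\varphi(X). \tag{2}$$

In particular, if $p_x\ne b$, then $b(X)>\varphi(X)$, so $b$ is not feasible.

**Lemma 2.** *Let $b$ solve (1) with $L=\varphi(H)$, and let $(x,X)$ be a $b$-cut. There is an optimal allocation $y$ for which $X$ is tight, $p_y\le b$ on $X$, and $p_y\ge b$ on $H\setminus X$.*

**Proof:** Among the optimal allocations, choose $y$ to minimize

$$D=\sum_{j\in H}\max\{0,\ b(j)-p(j)\},\qquad\text{where } p=p_y .$$

We claim that no job $i\in Z=Z(y,b)$ has $p(i)>b(i)$ or is extendable. Let $i$ be reachable from a job $k$ with $p(k)<b(k)$.

If $p(i)>b(i)$, raise $p(k)$ and lower $p(i)$ by a small $\varepsilon$. By convexity,

$$c_k(p(k)+\varepsilon)-c_k(p(k))\le c_k(b(k))-c_k(b(k)-\varepsilon),$$

$$c_i(p(i)-\varepsilon)-c_i(p(i))\le c_i(b(i))-c_i(b(i)+\varepsilon).$$

The right-hand sides sum to at most zero, because $b$ is optimal for (1). If instead $i$ is extendable, raise $p(k)$ alone. Only the first inequality is then needed, and its right-hand side is at most zero for the same reason. In both cases the cost does not grow and $D$ falls, a contradiction.

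Thus $D=b(Z)-p(Z)$, and $Z$ is tight for $y$ by Lemma 1. Using (2),

$$D=b(Z)-\varphi(Z)\le b(X)-\varphi(X)\le b(X)-p(X)\le D .$$

Equality holds throughout. The last two equalities give the assertions. ∎

The set $X$ defines two *subinstances*. The first has the jobs $X$ and $m_h(X)$ machines in interval $h$. The second has the jobs $H\setminus X$ and $m_h-m_h(X)$ machines in interval $h$. Any allocations for these two combine into an allocation for $H$, and the allocation $y$ of Lemma 2 arises in this way. Hence the two parts of $y$ are optimal for the subinstances, and any two optimal allocations for the subinstances combine into an optimal one.

**Algorithm Split**

**Step 1.** Find a solution $b$ of (1) with $L=\varphi(H)$.

**Step 2.** Find a $b$-cut $(x,X)$.

**Step 3.** If $p_x=b$, output $x$ and stop.

**Step 4.** Solve the two subinstances recursively, and output the combined allocation.

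**Lemma 3.** *Algorithm Split finds an optimal allocation in at most $2n-1$ calls.*

**Proof:** Every feasible vector satisfies the constraints of (1), so an allocation output in Step 3 is optimal. If Step 4 is reached, then $b(X)>\varphi(X)$ by (2). Since $b(H)\le\varphi(H)$, the set $X$ is neither empty nor equal to $H$. Correctness follows by induction on $|H|$, and the recursion is a binary tree with at most $n$ leaves. ∎

**Remark 1.** In [17] the total processing time is required to equal $\varphi(N)$, and Assumption A is made with $b(H)=L$. If every $f_j(0)=0$, the functions $c_j$ are non-increasing, and these requirements leave the optimal values unchanged.

For arbitrary convex $c_j$, this *equality formulation* reduces to ours. Replace each $c_j(p)$ by $c_j(p)-Mp$, with $M$ so large that all these functions are strictly decreasing on $[0,\varphi(N)]$. Solutions of (1) now have $b(H)=L$. Optimal allocations have no extendable job, so their total is $\varphi(N)$. When the total is fixed, the modification only adds a constant to the cost. Therefore Algorithm Split, with $b(H)=\varphi(H)$ imposed in Step 1, solves the equality formulation. The value of $M$ is never needed.

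## 4 The SSP on Parallel Machines

Allocations are flows in the following network with $O(n)$ nodes. There is an arc from the source to each job. There is an arc of capacity $\Delta_h$ from job $j$ to each $h\in\Gamma(j)$, and an arc of capacity $m_h\Delta_h$ from interval $h$ to the sink.

To implement Step 2, give the source arcs the capacities $b(j)$ and find a maximum flow $x$. Karzanov's algorithm [11] does this in $O(\nu^3)$ time in any network with $\nu$ nodes. The set $X=Z(x,b)$ can also be found in $O(n^3)$ time. It contains no extendable job, since otherwise the flow could be increased. By Lemma 1, $(x,X)$ is a $b$-cut. Lemma 3 now gives the following bound.

**Theorem 1** ([17, Theorem 2]). *Under Assumption A, the SSP on $m$ parallel machines with job-dependent power functions can be solved in $O(n^4)$ time. The same holds in the equality formulation.*

For a common power function, [17] combines an equivalence theorem from [15, 16] with the following result of [6, 8]. *Given a network with $\nu$ nodes and positive weights $w(j)$ on its source arcs, a maximum flow minimizing $\sum_j p(j)^2/w(j)$, where $p(j)$ is the flow on source arc $j$, can be found in $O(\nu^3)$ time.* We use this flow result too, but the equivalence can be read off from Algorithm Split.

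**Theorem 2** ([17, Theorem 4]). *If all jobs have the same convex power function $f$, the equality formulation of the SSP on $m$ parallel machines can be solved in $O(n^3)$ time. If $f(0)=0$, this solves the SSP itself.*

**Proof:** Consider costs $c_j(p)=w(j)\,g(p/w(j))$ with $g$ convex. By Jensen's inequality, the vector $b(j)=w(j)\varphi(H)/w(H)$ solves the equality version of Step 1, whatever $g$ is. So a single run of Algorithm Split gives a vector $p$ that is optimal both for $g(t)=tf(1/t)$, which is our problem, and for $g(t)=t^2$. The second objective is strictly convex, so $p$ is its only minimizer. The quoted algorithm, applied with uncapacitated source arcs, therefore finds $p$ and a corresponding allocation. ∎

## 5 The SSP on a Single Machine

Let $m=1$, and delete intervals as soon as they have no machine. Write $\Gamma(X)=\bigcup_{j\in X}\Gamma(j)$. Then $\varphi(X)$ is the total length of $\Gamma(X)$. The first subinstance gets the intervals of $\Gamma(X)$, and the second gets the others.

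In each call, number the current intervals from left to right, and let $\Gamma(j)=\{a(j),\dots,z(j)\}$. Windows are initially nonempty, and we shall see that they remain so. Number the current jobs in non-decreasing order of $z(j)$. Step 2 is carried out by two passes, which are defined for any vector $b\ge0$ of *demands*.

**Algorithm Greedy**

**Forward pass.** Take the jobs in increasing order. For job $j$ and $h=a(j),\dots,z(j)$, set $x(j,h)=\min\{\alpha(j,h),\beta(j,h)\}$, where

$$\alpha(j,h)=b(j)-\sum_{h'<h}x(j,h'),\qquad \beta(j,h)=\Delta_h-\sum_{i<j}x(i,h)$$

are the remaining demand of the job and the remaining room in the interval. Let $u(j)$ and $v(j)$ be the first non-full interval of $\Gamma(j)$ just before and just after job $j$ is handled, respectively. If there is none, the value is $\infty$.

**Backward pass.** Start with $X=\emptyset$ and take the jobs in decreasing order. Put $j$ into $X$ if

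$$v(j)\ge\min\{a(i): i\in X,\ i>j\},\qquad\text{where }\min\emptyset=\infty .$$

If $v(j)$ is finite, then job $j$ has left room in that interval, so its demand has been met. Hence, for $h\in\Gamma(j)$,

$$\beta(j,h)=0\ \text{ if } h<u(j),\qquad\qquad \alpha(j,h)=0\ \text{ if } h>v(j). \tag{3}$$

**Lemma 4.** *The pair $(x,X)$ is a $b$-cut. Moreover, $v(i)\in\Gamma(i)\setminus\Gamma(X)$ for every job $i\notin X$.*

**Proof:** Clearly $p_x\le b$. A job $i\notin X$ has finite $v(i)$, so it receives $b(i)$.

Take $h\in\Gamma(X)$, and let $j$ be the last job of $X$ whose window contains $h$. If $v(j)\le h$, then $j$ entered $X$ because of some $i\in X$ with $i>j$ and

$$a(i)\le v(j)\le h\le z(j)\le z(i).$$

This contradicts the choice of $j$. So $v(j)>h$, and $h$ is full once $j$ has been handled.

Consequently, any job $i$ that uses $h$, or has $v(i)=h$, satisfies $i\le j$. By (3) it also satisfies $v(i)\ge h\ge a(j)$, so $i\in X$. Thus the jobs of $X$ fill $\Gamma(X)$, and both assertions follow. ∎

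Together with (2), the lemma shows that the forward pass meets all demands whenever they form a feasible vector.

We now make one addition to Step 4 of Algorithm Split.

**Trimming rule.** *Before the recursive calls, remove from the window of each $j\in X$ the intervals after $v(j)$. Remove from the window of each $j\notin X$ the intervals before $u(j)$.*

The windows remain nonempty: a job $j\in X$ keeps $a(j)$, and a job $j\notin X$ keeps $v(j)$ by Lemma 4.

**Lemma 5.** *Trimming does not change the optimal cost of either subinstance.*

**Proof:** The forward pass is monotone: raising the demands can only raise the values $\alpha(j,h)$ and lower the values $\beta(j,h)$. This follows by induction along the pass, since each assignment replaces $(\alpha,\beta)$ by

$$\big(\max\{\alpha-\beta,0\},\ \max\{\beta-\alpha,0\}\big).$$

Consider the two untrimmed subinstances. The present job order is still an order by last interval in each of them, and we keep it. With demands $b$, the forward pass on either subinstance reproduces the same values $\alpha$ and $\beta$ as before. This is because $x$ gives jobs of $X$ time only in $\Gamma(X)$, and gives other jobs time only outside $\Gamma(X)$.

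Now run the pass on each subinstance with the demands $p_y$ from Lemma 2. These are feasible and optimal there, so the pass produces an optimal allocation. In the first subinstance $p_y\le b$, so the zeros of $\alpha$ in (3) persist, and job $j$ gets nothing after $v(j)$. In the second $p_y\ge b$, so the zeros of $\beta$ persist, and job $j$ gets nothing before $u(j)$. Both allocations therefore respect the trimmed windows. ∎

An allocation for a trimmed instance is also one for the untrimmed instance. Hence Lemma 3 remains valid, and it remains to bound the running time.

**Lemma 6.** *With trimming, all forward passes together can be performed in $O(n^2)$ time.*

**Proof:** Store the remaining room of each interval in an array, and record only the positive values $x(j,h)$. When job $j$ is handled, keep the non-full intervals up to $z(j)$ in a sorted doubly linked list. As $z(j)$ grows, new intervals are appended to the list. To find $u(j)$, alternate the steps of two searches until one of them ends:

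- move right from $a(j)$ through the array, until a non-full interval is met or the window is exhausted;
- move left from the end of the list, for as long as the intervals lie in the window.

Then follow the list from $u(j)$, assigning time to $j$ and deleting the intervals that become full. This stops at $v(j)$ or at the end of the list.

Let $e(j)$ be the number of intervals that $j$ makes full. Let $A(j)$ and $B(j)$ be the numbers of intervals of $\Gamma(j)$ before $u(j)$ and after $v(j)$, respectively. The first search takes $O(1+A(j))$ steps. The second takes $O(1+e(j)+B(j))$ steps, since each interval it visits in the window is made full by $j$, equals $v(j)$, or lies after $v(j)$. So job $j$ is handled in time

$$O\big(1+e(j)+\min\{A(j),B(j)\}\big).$$

The terms $1+e(j)$ and the appending of intervals contribute $O(n)$ per call, hence $O(n^2)$ in all.

For the last term, fix a job $j$. The calls that contain it form a path in the recursion tree, and its window never grows along this path. In each of these calls except the last, the window loses $B(j)$ intervals if $j\in X$, and at least $A(j)$ intervals otherwise. These calls therefore contribute at most $\gamma$ in total, and the last call contributes at most $\gamma$. Summing over the jobs gives $2n\gamma=O(n^2)$. ∎

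All other work takes $O(n)$ time per call. Step 1 does so by Assumption A. The jobs are ordered by a bucket sort on $z(j)$, and the backward pass maintains a single running minimum. The sets $\Gamma(H)$ and $\Gamma(X)$ are found by sweeping over the intervals while counting open windows. Two more sweeps give the nearest surviving interval on each side of every interval, and hence the new window ends. There are at most $2n-1$ calls, so we have proved the main theorem.

**Theorem 3** ([17, Theorem 5]). *Under Assumption A, the SSP on a single machine with job-dependent power functions can be solved in $O(n^2)$ time. The same holds in the equality formulation.*

## 6 Conclusions

Under the linear-time assumption on the one-constraint relaxation, the quadratic bound for a single machine follows from an exchange argument, a greedy schedule and the monotonicity of that schedule. Arrays and a linked list suffice to implement it, because the cost of searching a window is charged to a part of the window that is never needed again.

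On parallel machines we have simplified the reductions, but the flow algorithms are those used in [17]. It would be interesting to find a trimming rule that replaces them too.
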